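# A GAP IN THE BIAS EXPONENTS OF GENETIC ALGORITHMS WITH BOUNDED FITNESS AND A STABLE LIMITING SYSTEM

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** – We consider the $N$-particle genetic algorithm with proportional selection and uniformly bounded fitness ratios. Its limiting system is assumed to forget the initial condition uniformly in total variation, at an unspecified speed. We ask which orders of magnitude are possible for the bias of a selected particle, in the worst case over times and initial laws.

There is a gap. Either the forgetting is exponential and the bias is $O(1/N)$, or the bias exceeds $c/(\sqrt N\log N)$ for infinitely many $N$. For regular subexponential forgetting profiles we also find the exact order of the largest possible bias. When the fitness is not constant, the possible bias exponents are exactly $[0,1/2]\cup\{1\}$.

*Keywords:* Interacting particle systems; Feynman–Kac formulae; Asymptotic stability; Genetic algorithms; Bias

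*AMS classification:* 60K35; 65C35; 60J85

**RÉSUMÉ.** – Pour un algorithme génétique à sélection proportionnelle et à rapports de fitness bornés, dont le système limite est uniformément stable, le biais maximal sur les temps et les lois initiales est soit en $O(1/N)$, soit supérieur à $c/(\sqrt N\log N)$ pour une infinité de $N$. Nous obtenons aussi l'ordre exact du pire biais pour les profils d'oubli sous-exponentiels réguliers.

## 1. Introduction

Let $(E,\mathcal E)$ be a measurable space, equipped with Markov kernels $K_n$ and fitness functions $g_n$, $n\ge1$. The selection–mutation system studied by Del Moral and Guionnet [6] is

$$\pi_n=\phi_n(\pi_{n-1}),\qquad \phi_n(\mu)=\psi_n(\mu)K_n,\qquad \psi_n(\mu)(f)=\frac{\mu(g_nf)}{\mu(g_n)}.\tag{1}$$

The genetic algorithm started at time $s$ first draws $N$ independent particles from $\pi_s$. Given the past, generation $n$ consists of $N$ independent draws from $\phi_n(\pi^N_{n-1})$, where $\pi_{n-1}^N$ is the empirical measure of generation $n-1$. Multiplying $g_n$ by a constant changes nothing, so we write the boundedness hypothesis of [6] as follows. It is assumed throughout.

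**(A)** *There is $\kappa>0$ such that $1\le g_n\le\rho:=1+\kappa$ for every $n$.*

Put $\phi_{n/p}=\phi_n\circ\cdots\circ\phi_{p+1}$. The *forgetting profile* of the model is the nonincreasing sequence

$$\beta_0=1,\qquad \beta_n=\sup_{p\ge0}\ \sup_{\mu,\nu}\|\phi_{p+n/p}(\mu)-\phi_{p+n/p}(\nu)\|_{tv}.\tag{2}$$

The model is *stable* if $\beta_n\to0$, and *exponentially stable* if this convergence is geometric. Stability is the total variation form of condition (24) of [6]. We measure accuracy by

$$\mathsf B_N=\sup\big\|\mathbb E\,\psi_{n+1}(\pi_n^N)-\psi_{n+1}(\pi_n)\big\|_{tv},\qquad \mathsf E_N=\sup\mathbb E|\pi_n^N(f)-\pi_n(f)|.\tag{3}$$

The suprema run over the starting time $s$, the initial law $\pi_s$, the time $n\ge s$ and the functions $0\le f\le1$. Since $\mathbb E\,\psi_{n+1}(\pi^N_n)$ is the law of one particle after selection, we call $\mathsf B_N$ the *bias*.

Theorem 3.1 of [6] has two halves. Stability gives convergence uniformly in time, and exponential stability gives a polynomial rate. Later work has sharpened the second half. Errors of order $N^{-1/2}$ and biases of order $1/N$ are known under mixing conditions [4] and in continuous time [10,11]. The rate $N^{-1/2}$ has recently been reached under Lyapunov conditions [5]. These results all deduce accuracy from exponential or summable forgetting.

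The first half is not redundant. A two-state model can already forget slowly [3], and polynomial convergence for reducible chains is studied in [2]. We therefore ask: *which rates can occur under stability alone, and can the speed of forgetting be read off from the accuracy of the algorithm?* We know of no earlier converse theorem of this kind. Our main result is the following.

**THEOREM 1.1.** – *There is $c=c(\kappa)>0$ such that every stable model satisfying* (A) *falls into exactly one of two cases.*

- *It is exponentially stable, and $\mathsf B_N=O(1/N)$.*
- *It is not exponentially stable, and $\limsup_{N\to\infty}\sqrt N\,(\log N)\,\mathsf B_N\ge c$.*

*In particular, for a stable model, a bound $\mathsf B_N=O(N^{-\alpha})$ with some $\alpha>1/2$ implies exponential stability and $\mathsf B_N=O(1/N)$.*

No homogeneity, irreducibility or topological hypothesis is made. Stability cannot be dropped, since the model $K_n=Id$, $g_n=1$ has no bias.

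The second result describes the other side of the gap. To a sequence $\varepsilon$ with $\varepsilon_0=1$ associate

$$u_n=\prod_{i<n}(1+\kappa\varepsilon_i),\qquad m_n=\varepsilon_nu_n,\qquad\text{so that}\quad u_n=1+\kappa\sum_{i<n}m_i.\tag{4}$$

Call $\varepsilon$ *regular* if it is positive and nonincreasing with limit $0$, and if the ratios $\tau_n=m_{n+1}/m_n$ are nonincreasing and at least $1$. Set

$$T_N=\min\{n:\ u_n\ge N\varepsilon_n\},\qquad \delta_N=\varepsilon_{T_N}.\tag{5}$$

**THEOREM 1.2.** – *Let $\varepsilon$ be regular. There are $c,C>0$, depending only on $\kappa$, with the following properties.*

1. *Every model satisfying* (A) *and $\beta_n\le\varepsilon_n$ for all $n$ has $\mathsf B_N\le C\delta_N$ for $N\ge2$.*
2. *Some time homogeneous model on a countable space satisfies* (A) *and $\beta_n=\varepsilon_n$, and has $\min(\mathsf B_N,\mathsf E_N)\ge c\,\delta_N$ for all large $N$.*

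*If $\sup_n(1/\varepsilon_{n+1}-1/\varepsilon_n)<\kappa$, the first assertion also holds for $\mathsf E_N$, with a constant depending on $\varepsilon$.*

For instance, the profile $1/(1+bn)$ with $0<b\le\kappa$ gives $\delta_N\asymp N^{-b/(b+\kappa)}$. The argument of [6] gives only $O(1/\log N)$ for this profile.

**COROLLARY 1.3.** – *As the model ranges over the stable models satisfying* (A) *in which some $g_n$ is not constant, the exponent $\liminf_N(-\log\mathsf B_N/\log N)$ takes exactly the values in $[0,1/2]\cup\{1\}$.*

Two ideas from population genetics guide the lower bounds. In a finite population, a type with more variable offspring loses against a type with the same mean offspring (Gillespie [8]). A small fittest class is eventually lost by chance (Muller's ratchet, see [9]). The difficulty in Theorem 1.1 is to find, inside an arbitrary model, both a fluctuating subpopulation and a competitor that does not fluctuate. We obtain the competitor from an extremal problem.

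### 1.1. Notations and terminology

We use $\|\mu-\nu\|_{tv}=\sup_A|\mu(A)-\nu(A)|$ and $\operatorname{osc}f=\sup f-\inf f$. Put

$$Q_n(x,dy)=g_n(x)K_n(x,dy),\qquad Q_{p,n}=Q_{p+1}\cdots Q_n,\qquad g_{n/p}=Q_{p,n}1,\qquad K_{n/p}f=\frac{Q_{p,n}f}{g_{n/p}}.$$

Thus $\phi_{n/p}(\mu)(f)=\mu(g_{n/p}K_{n/p}f)/\mu(g_{n/p})$, as in Lemma 2.1 of [6].

Let $\mathcal F_p$ be the filtration of the particles. Let $\bar\pi_p=\phi_p(\pi^N_{p-1})$ be the law from which generation $p$ is drawn, with $\bar\pi_s=\pi_s$. Mutation contracts total variation, and the algorithm can be restarted from $\bar\pi_{p+1}$. Hence, for $0\le f\le1$ and $s\le p\le n-2$,

$$|\mathbb E\,\pi_n^N(f)-\pi_n(f)|\le\mathsf B_N,\qquad \big|\mathbb E[\pi^N_n(f)\mid\mathcal F_p]-\phi_{n/p}(\pi_p^N)(f)\big|\le\mathsf B_N.\tag{6}$$

Section 2 contains the upper bounds. Theorem 1.1 is proved in Section 3. Section 4 constructs the extremal models and proves Theorem 1.2 and Corollary 1.3.

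## 2. Stability estimates and upper bounds

### 2.1. The limiting system

The next lemma is elementary. Its first two assertions combine the product formula for $g_{n/p}$ with the usual Lipschitz estimate (see [4,7]). The third is a variant of the fact, proved in [1, Theorem 2.1] for homogeneous absorbed processes, that integrable uniform convergence is exponential.

**LEMMA 2.1.** – *Suppose that $\varepsilon_0=1$ and $\beta_i\le\varepsilon_i$ for all $i$. Then*

$$\sup g_{n/p}\le u_{n-p}\inf g_{n/p},\qquad \|\phi_{n/p}(\mu)-\phi_{n/p}(\nu)\|_{tv}\le m_{n-p}\|\mu-\nu\|_{tv}.$$

*Moreover, a model that is not exponentially stable has $\limsup n\beta_n\ge1/\kappa$.*

*Proof.* – We have $g_{n/p}(x)=\prod_{q=p}^{n-1}\phi_{q/p}(\delta_x)(g_{q+1})$. By (A), changing $x$ multiplies the factor of index $q$ by at most $1+\kappa\varepsilon_{q-p}$. This proves the first bound.

For a positive bounded $G$, write $\mu^G=G\mu/\mu(G)$. If $\mu(G)\ge\nu(G)$, then $\mu^G(A)-\nu^G(A)\le(\mu-\nu)^+(G)/\mu(G)$. Therefore

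$$\|\mu^G-\nu^G\|_{tv}\le\frac{\sup G}{\inf G}\,\|\mu-\nu\|_{tv}.\tag{7}$$

The Dobrushin contraction coefficient of $K_{n/p}$ is at most $\beta_{n-p}$, which gives the second bound.

Now take $\varepsilon=\beta$. If some $m_T<1$, then $\beta_{iT}\le m_T^i$ and the model is exponentially stable. Otherwise $u_n\ge1+\kappa n$ by (4). But $\limsup n\beta_n<1/\kappa$ would give $u_n\le\exp(\kappa\sum_{i<n}\beta_i)=o(n)$. □

### 2.2. The particle system

We use the telescoping sum of [6], expanded to second order as in [4].

**PROPOSITION 2.2.** – *Under the hypothesis of Lemma 2.1, for every $T\ge1$,*

$$\mathsf B_N\le\rho\,\varepsilon_T+\frac{2\rho^2}{N}\sum_{i<T}m_i,\qquad \mathsf E_N\le\varepsilon_T+\frac2N\sum_{i<T}m_i+\Big(\frac1N\sum_{i<T}\varepsilon_im_i\Big)^{1/2}.\tag{8}$$

*Proof.* – Fix $n$ and $0\le f\le 1$. Let $\Phi_p(\mu)=\phi_{n/p}(\mu)(f)$ and $\Delta_p=\Phi_p(\pi_p^N)-\Phi_p(\bar\pi_p)$. Then $\pi_n^N(f)-\pi_n(f)$ is the sum of the $\Delta_p$ over $\max(s,n-T+1)\le p\le n$, plus a term bounded by $\varepsilon_T$.

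Put $i=n-p$ and

$$r=g_{n/p}/\bar\pi_p(g_{n/p}),\qquad h=r\,\big(K_{n/p}f-\Phi_p(\bar\pi_p)\big).$$

Then $\bar\pi_p(r)=1$, $\bar\pi_p(h)=0$, $\bar\pi_p(r^2)\le u_i$ and $|h|\le\varepsilon_ir$. Moreover,

$$\Delta_p=\frac{\pi_p^N(h)}{\pi_p^N(r)}=\pi_p^N(h)+\Delta_p\big(1-\pi_p^N(r)\big),\qquad|\Delta_p|\le\varepsilon_i.$$

The terms $\pi_p^N(h)$ are martingale differences with variances at most $\varepsilon_i^2u_i/N$. The last display then gives $\|\Delta_p\|_2\le2\varepsilon_i\sqrt{u_i/N}$. By Cauchy–Schwarz, the term $\Delta_p(1-\pi_p^N(r))$ has $L^1$ norm at most $2m_i/N$. Summing proves the bound on $\mathsf E_N$.

For $\mathsf B_N$, use $\Phi_p(\mu)=\psi_{n+1}(\phi_{n/p}(\mu))(f)$ instead. The weight becomes $g_{n+1/p}$. By (A) and (7), $u_i$ and $\varepsilon_i$ are each multiplied by at most $\rho$. The martingale terms vanish on taking expectations. □

If the model is exponentially stable, take $\varepsilon=\beta$. Then $\sum m_i<\infty$, and letting $T\to\infty$ gives $\mathsf B_N=O(1/N)$.

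## 3. The gap theorem

### 3.1. Unnormalized measures

A *run* is a finite positive measure $\gamma\neq0$ attached to a starting time $s$, together with the algorithm started from $\gamma/\gamma(1)$. Define

$$\gamma_p=\gamma Q_{s,p},\qquad Z_p=\gamma_p(1),\qquad Z_p^N=\gamma(1)\prod_{i=s}^{p-1}\pi_i^N(g_{i+1}),\qquad\gamma_p^N=Z_p^N\pi_p^N.$$

The variable $Z_p^N$ is $\mathcal F_{p-1}$-measurable and $Z_p^N\bar\pi_p=\gamma_{p-1}^NQ_p$. For $p=s$ we read $\gamma^N_{s-1}Q_s$ as $\gamma$. In particular $\gamma_p^N(Q_{p,q}\varphi)$, $s\le p\le q$, is a martingale with mean $\gamma_q(\varphi)$.

**LEMMA 3.1.** – *For every run and $q\ge s$,*

$$\mathbb E\log(Z_q/Z_q^N)\le\rho(q-s)\mathsf B_N,\qquad \mathbb E|Z_q^N/Z_q-1|\le\big(2\rho(q-s)\mathsf B_N\big)^{1/2}.$$

*Proof.* – Since $\psi_{p+1}(\mu)(1/g_{p+1})=1/\mu(g_{p+1})$ and $\log x\le x-1$,

$$\mathbb E\log\frac{\pi_p(g_{p+1})}{\pi_p^N(g_{p+1})}\le\pi_p(g_{p+1})\,\mathbb E\Big[\frac1{\pi_p^N(g_{p+1})}-\frac1{\pi_p(g_{p+1})}\Big]\le\rho\,\mathsf B_N.$$

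Sum over $p$. The second bound is Pinsker's inequality, since $Z_q^N/Z_q$ has mean one. □

We shall compare different runs through the classical Laplace functional of a Poisson branching process. For $c>0$ and $x\ge0$ put $\Lambda_c(x)=\int_0^x(1-e^{-cy})\,dy$. Both $\Lambda_c(x)$ and $x-\Lambda_c(x)$ increase with $x$. As a function of $c$, $\Lambda_c(x)$ is increasing and concave, and vanishes at $0$. The inequalities $y-y^2/2\le1-e^{-y}\le y/(1+y/2)$ give

$$\tfrac13\,x\min(cx,1)\le\Lambda_c(x)\le\tfrac12\,cx^2.\tag{9}$$

Fix an interval $[s,t]$, positive numbers $c=(c_p)_{s\le p\le t}$ and a bounded $\varphi\ge0$. Define

$$U_t=\varphi,\qquad U_{p-1}=Q_p\big(U_p-\Lambda_{c_p}(U_p)\big),\qquad D^c\varphi=\sum_{p=s}^tQ_{s,p}\Lambda_{c_p}(U_p).\tag{10}$$

Telescoping gives

$$Q_{p,t}\varphi-U_p=\sum_{i>p}Q_{p,i}\Lambda_{c_i}(U_i),\qquad D^c\varphi=Q_{s,t}\varphi-\big(U_s-\Lambda_{c_s}(U_s)\big).$$

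Each $U_p$ increases with $\varphi$ and decreases with $c$. From the two expressions for $D^c\varphi$ we see that it increases with $\varphi$ and with $c$. We also get, for $a\ge1$ and $\varphi'\ge0$,

$$D^{ac}\varphi\le a\,D^c\varphi,\qquad D^c(\varphi+\varphi')\le D^c\varphi+Q_{s,t}\varphi',\qquad D^c\varphi\le Q_{s,t}\varphi.\tag{11}$$

**LEMMA 3.2.** – *Consider a run on $[s,t]$ with $t-s<k$, and put $c_p=Z_p/N$. Let $\varpi$ be the probability that $|Z_p^N/Z_p-1|>1/2$ for some $p\in[s,t]$. Then*

$$e^{-\gamma_t(\varphi)+\gamma(D^{c/2}\varphi)}-\varpi-\frac kN\ \le\ \mathbb E\,e^{-\gamma_t^N(\varphi)}\ \le\ e^{-\gamma_t(\varphi)+\gamma(D^{2c}\varphi)}+\varpi.$$

*Proof.* – For $h\ge0$,

$$\mathbb E\big[e^{-\gamma_p^N(h)}\mid\mathcal F_{p-1}\big]=(1-y/N)^N,\qquad y=\gamma_{p-1}^NQ_p\big(h-\Lambda_{Z_p^N/N}(h)\big)\in[0,N].$$

Also $0\le e^{-y}-(1-y/N)^N\le1/N$.

Stop the process $e^{-\gamma_p^N(U_p)}$ just before the first $p$ with $|Z_p^N/Z_p-1|>1/2$. This is a stopping time because $Z^N$ is predictable. If $U$ is built from $2c$, the stopped process is a supermartingale. If $U$ is built from $c/2$, its conditional drift is at least $-1/N$ per step. Its values at time $s-1$ are the two exponentials in the statement. It lies in $[0,1]$, so stopping changes its final expectation by at most $\varpi$. □

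### 3.2. Uniform concentration of the total mass

Lemma 3.1 controls $Z^N_q$ at one time, whereas Lemma 3.2 needs all times at once. Define the finite quantity

$$\mathsf V_k=\sup\ \sum_{p=s}^q\frac{\gamma_p(1)}{\gamma_q(1)}\,\frac{Q_{s,p}(g_{q/p}^2)(x)}{g_{q/s}(x)},$$

where the supremum is over $s\le q<s+k$, $x\in E$ and measures $\gamma$ attached to time $s$.

**LEMMA 3.3.** – *Suppose that $N\ge3$ and $N\ge256\,\mathsf V_k\log N$. Then $\varpi\le k/N$ for every run as in Lemma 3.2. Moreover $\mathsf V_k\le Ck(N\mathsf B_N+1)$, with $C$ depending only on $\kappa$.*

*Proof.* – Let $\theta=\mathsf V_k/N$. Fix $q<s+k$ and normalize the run by $Z_q=1$. Put

$$\varphi_p=g_{q/p},\qquad c_p=Z_p/N,\qquad\Xi_p=\sum_{i=p}^qc_iQ_{p,i}(\varphi_i^2).$$

The definition of $\mathsf V_k$ gives $\Xi_p\le\theta\varphi_p$. In particular $c_p\varphi_p\le\theta$.

Take $\lambda=\pm1/(32\theta)$ and $h_p=\lambda\varphi_p+8\lambda^2(\Xi_p-c_p\varphi_p^2)$, so that $|h_p|\le2|\lambda|\varphi_p$. On $\{Z_p^N\le2Z_p\}$ we have $Z_p^N|h_p|/N\le1$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we obtain on this event

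$$\mathbb E\big[e^{\gamma_p^N(h_p)}\mid\mathcal F_{p-1}\big]\le\exp\big(\gamma_{p-1}^NQ_p(h_p+2c_ph_p^2)\big)\le\exp\big(\gamma_{p-1}^NQ_p(\lambda\varphi_p+8\lambda^2\Xi_p)\big).$$

The last expression equals $e^{\gamma^N_{p-1}(h_{p-1})}$ for $p>s$. For $p=s$ it is at most $e^{\lambda+8\lambda^2\theta}$.

Let $A$ be the event that $|Z_p^N/Z_p-1|\le1/2$ for all $p<q$. Since $\gamma_{q-1}^N(h_{q-1})\ge\lambda Z_q^N$, iteration gives $\mathbb E[e^{\lambda(Z_q^N-1)}1_A]\le e^{8\lambda^2\theta}$. Hence

$$\mathbb P\big(A,\ |Z_q^N-1|>1/2\big)\le2e^{-1/(128\theta)}\le2N^{-2}.$$

Summing over $q$ proves the first assertion.

For the second, choose $s,q,x,\gamma'$ achieving at least $\mathsf V_k/2$, with $\gamma'_q(1)=1/2$. Take the run $\gamma=\gamma'+\delta_x/(2g_{q/s}(x))$. Then $Z_q=1$ and $\gamma(\Xi_s)\ge\theta/8$.

Build $U$ on $[s,q]$ from $c/2$ and the terminal function $1$. By (9), $\varphi_p-U_p\le\Xi_p/4\le\varphi_p/2$. Using (9) again, $\Lambda_{c_p/2}(U_p)\ge c_p\varphi_p^2/24$. Thus $\gamma(D^{c/2}1)\ge\theta/192$, and Lemma 3.2 yields

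$$\mathbb E\,e^{-Z_q^N}-e^{-1}\ge\frac{\theta}{192\,e}-\frac{2k}N.$$

Comparing second derivatives shows that $e^{-z}-e^{-1}+e^{-1}(z-1)\le z-1-\log z$ for $z>0$. By Lemma 3.1, the left side of the last display is therefore at most $\rho k\mathsf B_N$. □

### 3.3. Proof of Theorem 1.1

The exponentially stable case was settled in Section 2. Suppose that no constant $c$ works in the other case. Then for every integer $j$ there is a stable model, not exponentially stable, such that

$$\mathsf B_N\le j^{-5}N^{-1/2}/\log N\qquad\text{for all large }N.\tag{12}$$

All the objects below depend on $j$, and limits are taken as $j\to\infty$.

**Step 1: choice of scales.** By Lemma 2.1 there are arbitrarily large $n_0$ with $n_0\beta_{n_0}\ge1/(2\kappa)$. Let $n$ maximize $i^2\beta_i$ over $i\le n_0$, and write $\beta=\beta_n$. Since $n^2\beta\ge n_0/(2\kappa)$, we may make $n$ arbitrarily large, and

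$$n\beta\ge1/(2\kappa),\qquad\beta_i\le(n/i)^2\beta\quad(1\le i\le n).$$

Set

$$L=\lfloor n/(4j)\rfloor,\qquad k=\lfloor1/(j^3\beta)\rfloor,\qquad N=\lfloor k^2/j\rfloor.$$

By stability, we can take $n$ so large that $L\ge n/(5j)$, $k\ge j^2$, and (12) holds from this $N$ onwards. Then $k\le L$ for large $j$, and

$$k\beta_L\to0,\qquad\mathsf B_N/\beta\to0,\qquad k\mathsf B_N\to0,\qquad k\log N/N\to0.\tag{13}$$

We claim that $N\ge256\,\mathsf V_k\log N$ for large $j$. Otherwise let $N_1$ be the first integer larger than $N$ that satisfies this inequality. Minimality and Lemma 3.3 give

$$N_1/\log N_1\le512\,\mathsf V_k\le C'k(N_1\mathsf B_{N_1}+1).$$

By (12), this implies $1\le C'k(j^{-5}N^{-1/2}+\log N/N)$. The right side tends to $0$, a contradiction.

Consequently $\varpi\to0$ for all runs of length at most $k$. For a run $\gamma$ on such an interval $[s,s']$, write $D_\gamma$ for $D^c$ with $c_p=\gamma_p(1)/N$. Whenever $\gamma_{s'}(\varphi)$ stays bounded,

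$$\mathbb E|\gamma^N_{s'}(\varphi)-\gamma_{s'}(\varphi)|\to0\quad\Longleftrightarrow\quad\gamma(D_\gamma\varphi)\to0.\tag{14}$$

Indeed, put $Y=\gamma^N_{s'}(\varphi)$ and $y=\mathbb EY$. By Lemma 3.2 and (11), the right side of (14) is equivalent to $\mathbb Ee^{-Y}-e^{-y}\to0$. By strict convexity, this is equivalent to $Y-y\to0$ in probability. Convergence in $L^1$ follows from $\mathbb E|Y-y|=2\mathbb E(y-Y)^+$.

**Step 2: two populations with opposite futures.** After shifting time, there is an indicator function $f$ with $\operatorname{osc}K_{n/0}f\ge\beta/2$. Put

$$G_p=g_{n/p},\qquad F_p=K_{n/p}f,\qquad\omega_p=\operatorname{osc}F_p.$$

Each value of $F_p$ is an average of values of $F_{p+1}$, so $\omega_p$ is nondecreasing. For $p\le n/2$ we have $\beta/2\le\omega_p\le\beta_{n-p}\le4\beta$. Among the first $j$ consecutive intervals of length $2L$, there is therefore one, say $[p_0,t]$, with $\omega_{p_0}\ge8^{-1/j}\omega_t$.

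For $p\le t$ define

$$G_p^+=G_p\,\frac{F_p-\inf F_t}{\omega_t},\qquad G_p^-=G_p-G_p^+.$$

These functions are nonnegative and satisfy $G^\pm_{p-1}=Q_pG_p^\pm$. The ratio $G^+_{p_0}/G_{p_0}$ lies in $[0,1]$ and its oscillation tends to $1$. We can thus choose points $x^\pm$ such that the measures $\nu_p^\pm=\delta_{x^\pm}Q_{p_0,p}/G_{p_0}(x^\pm)$ satisfy

$$\nu_p^\pm(G_p)=1,\qquad\nu_p^+(G_p^-)\to0,\qquad\nu_p^-(G_p^+)\to0.\tag{15}$$

None of these quantities depends on $p$.

Let $I=\{t-k+1,\dots,t\}$. On $I$, the normalizations of $\nu_p^+$ and $\nu_p^-$ are within $\beta_L$ of each other. Hence the ratio $\nu_p^+(1)/\nu_p^-(1)$ varies over $I$ by a factor at most $(1+\kappa\beta_L)^k\to1$. Exchanging the signs if necessary, we may assume that

$$\nu_p^+(1)\le2\nu_p^-(1)\qquad(p\in I).\tag{16}$$

Put $a_p=k/\nu_p^+(1)$. Comparing the two normalized measures on the function $G_p^+\wedge a_p$ gives

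$$\nu_p^+\big(G_p1_{\{G_p\le a_p\}}\big)\le\nu_p^+(G_p^-)+2\nu_p^-(G_p^+)+k\beta_L\longrightarrow0,\tag{17}$$

uniformly over $p\in I$. In words, the progeny of $\nu^+$ at time $n$ comes from rare individuals with very large progeny.

**Step 3: an extremal competitor.** Define

$$H_p=\sum_{q=p}^ta_q\,g_{q/p},\qquad\Theta=\sup_{p\in I}\ \sup_{z\in E}\frac{H_p(z)}{G_p(z)}<\infty.$$

Integrating against $\nu^+_{t-k+1}$ shows that $\Theta\ge k^2\ge jN$. Choose $s\in I$ and $z$ with $H_s(z)\ge(1-1/j)\Theta G_s(z)$, and put $\mu_p=\delta_zQ_{s,p}/G_s(z)$. Then

$$\mu_p(G_p)=1,\qquad\sum_{p=s}^ta_p\mu_p(1)\ge(1-1/j)\Theta\ge N.$$

Let $s'\le t$ be the first time at which

$$\sum_{p=s}^{s'}a_p\mu_p(1)\ge N.\tag{18}$$

By minimality, $\mu_{s'}(H_{s'})\ge(1-2/j)\Theta$.

From now on we use only the three runs on $[s,s']$ started from

$$\mu_s+\nu_s^+,\qquad\mu_s+\nu_s^-,\qquad\mu_s+\nu_s^-+\nu_s^+.$$

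We drop the time index when it is $s$ for a measure or $s'$ for a terminal function. An expression such as $\mu(G^+)$ denotes the constant $\mu_p(G_p^+)$.

Each run can be continued up to time $t$, and $\gamma^N_{s'}(H)=\sum_{q=s'}^ta_q\,\mathbb E[Z_q^N\mid\mathcal F_{s'}]$. Since $\gamma_{s'}(H)\le3\Theta$, Lemma 3.1 and (13) show that $\gamma^N_{s'}(H/\Theta)$ concentrates in $L^1$. By (14), $\mu(D_\gamma(H/\Theta))\to0$.

The function $G-H/\Theta$ is nonnegative and has $\mu_{s'}$-integral at most $2/j$. So (11) gives

$$\mu(D_\gamma G)\to0\qquad\text{for each of the three runs.}\tag{19}$$

**Step 4: small bias propagates concentration.** We claim that, for each run and each sign $\sigma$,

$$\gamma(G^\sigma)\ge\tfrac12\ \text{ and }\ \gamma(D_\gamma G^\sigma)\to0\quad\Longrightarrow\quad\gamma(D_\gamma G)\to0.\tag{20}$$

Let $M=\gamma_{s'}^N(G)$ and $Y=\gamma_{s'}^N(G^\sigma)\le M$. Their means are $m\le3$ and $y\ge1/2$. The ratio $Y/M$ is an affine function of $\phi_{n/s'}(\pi^N_{s'})(f)$ with slope $\pm1/\omega_t$. By (6) and (13),

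$$\big|\mathbb E[Y/M]-y/m\big|\le2\mathsf B_N/\omega_t\le4\mathsf B_N/\beta\to0.$$

By (14), $Y-y\to0$ in $L^1$. Put $M'=\max(M,y)$. Then $0\le M'-M\le(y-Y)^+$, so $\mathbb EM'=m+o(1)$. Also,

$$y\,\mathbb E[1/M']\le\mathbb E[Y/M]+\mathbb E|Y-y|/y\le y/m+o(1).$$

It follows that $\mathbb E[M'/m+m/M'-2]\to0$. Hence $M-m\to0$ in probability, and therefore in $L^1$. Now (14) proves (20).

**Step 5: conclusion.** Passing to a subsequence, one of the following two cases always holds.

- *Case $\mu(G^-)\ge1/2$.* Take $\gamma=\mu+\nu^+$. By (11), (15) and (19),
$$\gamma(D_\gamma G^-)\le\mu(D_\gamma G)+\nu^+(G^-)\to0.$$
Thus (20) gives $\gamma(D_\gamma G)\to0$.

- *Case $\mu(G^+)\ge1/2$.* The same argument applied to $\gamma'=\mu+\nu^-$ gives $\gamma'(D_{\gamma'}G)\to0$. Take $\gamma=\gamma'+\nu^+$. By (16), $\gamma_p(1)\le3\gamma'_p(1)$, so (11) gives
$$\gamma(D_\gamma G^-)\le3\gamma'(D_{\gamma'}G)+\nu^+(G^-)\to0.$$
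Since $\gamma(G^-)\ge\nu^-(G^-)\to1$, (20) again gives $\gamma(D_\gamma G)\to0$.

In both cases we have found a run $\gamma\ge\mu+\nu^+$ for which $\nu^+(D_\gamma G)\to0$. Let $c_p$ and $U_p$ be the corresponding quantities in (10). Then

$$\nu_p^+(G_p-U_p)\le\nu^+(D_\gamma G)\to0$$

uniformly in $p$. Together with (17), this shows that for large $j$ the sets $A_p=\{G_p>a_p,\ U_p\ge G_p/2\}$ satisfy $\nu_p^+(G_p1_{A_p})\ge1/2$.

On $A_p$, (9) gives $\Lambda_{c_p}(U_p)\ge G_p\min(c_pa_p,1)/12$. Since $c_p\ge\mu_p(1)/N$, (18) yields

$$\nu^+(D_\gamma G)\ge\frac1{24}\sum_{p=s}^{s'}\min(c_pa_p,1)\ge\frac1{24}.$$

This contradiction proves the theorem. □

## 4. Exact rates for slowly stable systems

Let $\varepsilon$ be regular. The condition $\tau_n\ge1$ reads $1/\varepsilon_{n+1}\le1/\varepsilon_n+\kappa$. In particular $\varepsilon_n\le\rho\,\varepsilon_{n+1}$. The minimality of $T_N$ then gives

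$$N\delta_N\le u_{T_N}\le\rho^2N\delta_N\qquad(N\ge2).\tag{21}$$

### 4.1. An extremal model

Set $e_0=1$ and $e_i=m_i-m_{i-1}$ for $i\ge1$. Put $w_i=e_{i+1}/e_i$, with $w_i=0$ if $e_i=0$. For $i\ge1$, regularity gives

$$e_{i+1}=\tau_{i-1}m_{i-1}(\tau_i-1)\le\tau_{i-1}e_i.$$

Thus $e_{i+1}=w_ie_i$ in all cases. Moreover $w_i\le\tau_{i-1}\le\rho$ for $i\ge1$, and $1+w_0=\tau_0\le\rho$.

Take $E=\mathbb N\cup\{o\}$, $\chi=1_{\mathbb N}$ and $g=1+\kappa\chi$. Define $Q=gK$ by

$$Q(o,o)=1,\qquad Q(0,0)=1,\qquad Q(i,i+1)=w_i\quad(i\ge0).$$

In each row $i\in\mathbb N$, the remainder of the total mass $\rho$ is sent to $o$.

**LEMMA 4.1.** – *In this model $Q^n\chi(0)=m_n$ and $Q^n1(0)=u_n$. Moreover $\phi_{n/0}(\mu)(\chi)\le\varepsilon_n$ for every $\mu$, and $\beta_n=\varepsilon_n$.*

*Proof.* – By induction, the restriction of $\delta_0Q^n$ to $\mathbb N$ is $\sum_{i\le n}e_i\delta_i$. Since $Q1=1+\kappa\chi$, we have $Q^n1=1+\kappa\sum_{l<n}Q^l\chi$. This proves the first two formulae.

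For $i\ge1$ we have $Q^{l+1}\chi(i)=w_{i+l}Q^l\chi(i)\le\tau_l\,Q^l\chi(i)$. Hence $Q^l\chi(i)\ge Q^n\chi(i)\,m_l/m_n$ for $l\le n$. By (4), $Q^n1(i)\ge Q^n\chi(i)/\varepsilon_n$.

Every flow therefore gives mass at least $1-\varepsilon_n$ to $o$ at time $n$, so $\beta_n\le\varepsilon_n$. The initial laws $\delta_0$ and $\delta_o$ give equality. □

### 4.2. Proof of Theorem 1.2

**Upper bounds.** Take $T=T_N$ in (8). By (4) and (21), $\sum_{i<T}m_i\le\rho^2N\delta_N/\kappa$. Hence $\mathsf B_N\le C_0\delta_N$, with $C_0$ depending only on $\kappa$.

Under the additional hypothesis, the identity

$$m_{i+1}-m_i=m_i\varepsilon_{i+1}\big(\kappa+1/\varepsilon_i-1/\varepsilon_{i+1}\big)$$

gives $\sum_{i<T}\varepsilon_im_i\le Cm_T\le C\rho^2N\delta_N^2$. This bounds $\mathsf E_N$.

**Lower bound.** We use the model of Section 4.1. Let $J$ be a large integer, to be chosen in terms of $\kappa$. Put

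$$T=T_{JN},\qquad\delta=\varepsilon_T,\qquad S=\lfloor1/(16\rho\delta)\rfloor,\qquad\eta=1/u_T.$$

For large $N$ we have $1/(32\rho\delta)\le S\le T/16$, because $1/\delta\le\rho T$. From (21) and $m_{T_N}\le m_T$ we get $\delta_N\le\rho\sqrt J\,\delta$.

For $T-S\le i\le T$ we have $1/\varepsilon_i\ge1/\delta-\kappa S$, so $\varepsilon_i\le2\delta$. Therefore

$$m_{T-S}/m_T\ge u_{T-S}/u_T\ge e^{-2\kappa S\delta}\ge7/8.\tag{22}$$

Start from the law $\pi_0$ with mass $\eta$ at $0$ and $1-\eta$ at $o$. Then

$$\pi_T(\chi)=\frac{\eta m_T}{1-\eta+\eta u_T}\ge\frac\delta2.\tag{23}$$

We first show that state $0$ is usually empty at time $S$. Let $X_n$ be the number of particles at $0$, and $x=X_n/N$. Given $\mathcal F_n$, the variable $X_{n+1}$ is binomial with success probability at most $x/(1+\kappa x)$. For $0<\lambda\le\kappa$ and $y=1-e^{-\lambda}$, the inequality $\log(1-v)\ge-v/(1-v)$ gives

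$$\mathbb E[e^{-\lambda X_{n+1}}\mid\mathcal F_n]\ge\Big(1-\frac{yx}{1+\kappa x}\Big)^N\ge e^{-yX_n}.$$

Since $1/y\ge1/\lambda+1/2$, iteration yields $\mathbb Ee^{-\kappa X_S}\ge\mathbb Ee^{-2X_0/S}\ge1-2N\eta/S$. By (21), $N\eta\le1/(J\delta)$. Hence

$$\mathbb P(X_S>0)\le C_1/J,\qquad C_1=64\rho/(1-e^{-\kappa}).$$

Since $g\ge1$, we have $\mathbb E[\pi^N_{n+1}(\varphi)\mid\mathcal F_n]\le\pi_n^N(Q\varphi)$ for $\varphi\ge0$. Apply this after time $S$ and then before it. With (22), we obtain

$$\mathbb E\big[\pi_T^N(\chi)1_{\{X_S=0\}}\big]\le\pi_0Q^S\big(1_{E\setminus\{0\}}Q^{T-S}\chi\big)=\eta(m_T-m_{T-S})\le\delta/8.$$

On the complementary event we use (6), Lemma 4.1 and the upper bound already proved:

$$\mathbb E[\pi_T^N(\chi)\mid\mathcal F_S]\le\varepsilon_{T-S}+\mathsf B_N\le(2+C_0\rho\sqrt J)\,\delta.$$

Choose $J$ so that $C_1(2+C_0\rho\sqrt J)/J\le1/8$. Then $\mathbb E\,\pi_T^N(\chi)\le\delta/4$, and (23) gives

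$$\min(\mathsf B_N,\mathsf E_N)\ge\pi_T(\chi)-\mathbb E\,\pi_T^N(\chi)\ge\frac\delta4\ge\frac{\delta_N}{4\rho\sqrt J}.\qquad\square$$

### 4.3. Applications

Let $\varepsilon_n=(1+bn)^{-\theta}$, with $0<b\le\kappa$ and $0<\theta\le1$. Writing $x=1+bn$, we have $\tau_n=(x^\theta+\kappa)/(x+b)^\theta$. This expression tends to $1$, and its derivative in $x$ has the sign of $bx^{\theta-1}-\kappa\le0$. These profiles are therefore regular. They also satisfy the additional hypothesis of Theorem 1.2, except when $\theta=1$ and $b=\kappa$.

*Example 1.* – If $\theta=1$, then $u_n\asymp n^{\kappa/b}$ and

$$\delta_N\asymp N^{-b/(b+\kappa)}.$$

The exponent depends on the constant in front of $1/n$ in the forgetting profile. For $b=\kappa$ the extremal model can be restricted to $\{0,o\}$, with $K(0,0)=1/\rho$. This stable two-state model has $\mathsf B_N\asymp N^{-1/2}$, so the exponent $1/2$ in Theorem 1.1 is optimal.

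*Example 2.* – If $\theta<1$, then $\log u_n\asymp n^{1-\theta}$ and

$$\delta_N\asymp(\log N)^{-\theta/(1-\theta)}.$$

Polynomial forgetting can thus lead to merely logarithmic accuracy.

*Proof of Corollary 1.3.* – Choose $s$ and $\pi_s$ such that $g_{s+1}$ has variance $v>0$ under $\pi_s$. The second derivative of $1/x$ is at least $2/\rho^3$ on $[1,\rho]$, so

$$\mathsf B_N\ge\mathbb E\frac1{\pi_s^N(g_{s+1})}-\frac1{\pi_s(g_{s+1})}\ge\frac v{\rho^3N}.$$

By Theorem 1.1, the exponent equals $1$ for exponentially stable models and lies in $[0,1/2]$ for the other stable ones. Examples 1 and 2 realize every value in $[0,1/2]$. □

*Remark 4.2.* – The supremum over initial laws in (3) matters: the extremal model started at $o$ has no error at all. Theorem 1.1 is sharp in the exponent, but we have not determined whether its factor $\log N$ is needed. That factor enters only through Lemma 3.3. Nor have we shown that the lower bound holds for all large $N$ rather than along a subsequence.
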